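# Nonparametric Identification and Minimax Estimation of the Tumor Growth Process from Screening with False Negatives

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A screening program measures each tumor once, when it is found, and earlier screens may have missed it. We study such data when tumor size is an arbitrary bounded nondecreasing process, the screening times are random and independent of that process, and the probability of detection is an unknown function of the current size. If every finite schedule is possible and this function is strictly increasing, the distribution of the whole growth trajectory is identifiable. With an error-free test it is not. For a known design of Poisson type and a detection probability with slope bounded below, the minimax rate for this distribution in Wasserstein distance is exactly $(\log\log n)^2/\log n$. Observing all $n$ trajectories in full would improve the rate only to $1/\log n$. The mean time spent between two positive sizes is estimable at a polynomial rate. In contrast, under bounds on the growth rates and a Lipschitz detection probability, the mean size at a given time after onset has minimax rate $\log\log n/\log n$. The main tool is a sharp theorem on polynomial approximation of functionals of a monotone function.

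*Some key words:* cancer screening; identifiability; interval censoring; minimax rate; polynomial approximation; test sensitivity; tumor growth.

## 1. INTRODUCTION

The benefit of a screening schedule depends on how fast tumors grow and on how much growth varies between patients. These features belong to the trajectory of an untreated tumor. Because a detected tumor is treated, a screening program usually records only one point of each trajectory.

Inference has therefore relied on parametric models. Bartoszyński et al. (2001) and Hanin (2002) studied tumor size at detection and the identifiability of such models. Weedon-Fekjær et al. (2008) and Abrahamsson & Humphreys (2016) combined a specified growth law, a parametric distribution of growth rates and a test sensitivity that increases with size. Identifiability is a concern even in parametric models of screening (Ryser et al., 2019; Soares et al., 2026). It is thus unclear how much of a fitted natural history is determined by the data.

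Cheng, Zhang & Lu (2013) dispensed with the parametric growth law. They estimated the tumor growth function, the mean size as a function of time since onset, from one measurement and an interval containing the onset. They proved consistency and left the rate open. In a screening study their interval is valid only if a negative screen excludes onset, which rules out a sensitivity that increases gradually with size. Their method also concerns the mean alone.

Here we leave both the growth process and the sensitivity nonparametric, and show that false negatives supply information that an error-free test cannot. The probability that several screens are all negative is a mixed moment of the latent trajectory, measured on the scale of the sensitivity. If all schedules are possible and the sensitivity is strictly increasing, these moments and the recorded sizes determine the entire distribution of the trajectory. Under the conditions of Section 3 we find the exact minimax rate for that distribution. It is within a factor $(\log\log n)^2$ of the rate for completely observed trajectories. We know of no earlier nonparametric identification theorem or minimax rate for this model.

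The identification argument is related to the fact that a Cox process determines the law of its directing measure (Kallenberg, 2017). The closest quantitative results concern finite-dimensional mixtures, of binomial distributions (Tian et al., 2017) or of multinomial distributions (Li et al., 2015). Applying one-dimensional approximation bounds coordinatewise to a discretised trajectory gives only a rate near $(\log n)^{-1/2}$. The exact rate requires an infinite-dimensional approximation theorem, which we prove. Our statistical lower bounds use moment matching, as in Lepski et al. (1999) and Cai & Low (2011).

Section 2 defines the model and the estimator. Section 3 gives the main results, and Section 4 treats the growth function. Section 5 states the approximation theorem. Section 6 discusses the assumptions. All proofs are in the Appendix.

## 2. A NONPARAMETRIC MINIMUM DISTANCE ESTIMATION METHOD

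Scale time and size to $[0,1]$. Let $X(t)$ be the size at time $t$ in the absence of screening, with zero meaning no tumor. The trajectory $X$ has an arbitrary distribution $Q$ on the set $\mathcal X$ of nondecreasing functions from $[0,1]$ to $[0,1]$. Write $\|x\|=\int_0^1|x(t)|\,dt$ and identify functions that agree almost everywhere. The Wasserstein distance is

$$W(Q,Q')=\sup\Big\{\int\Phi\,d(Q-Q'):\ |\Phi(x)-\Phi(x')|\le\|x-x'\|\Big\}.$$

The scheduled screening times $V_1<\dots<V_N$ are independent of $X$. Let $\varphi_j$ be the sub-density of $(V_1,\dots,V_j)$ on the event $\{N\ge j\}$, defined on $S_j=\{0<s_1<\dots<s_j<1\}$.

The sensitivity $p:[0,1]\to[0,1]$ is nondecreasing, is right-continuous on $(0,1)$, and has $p(0)=0$. Given $X$ and the schedule, the screens are independent, and a screen at time $t$ is positive with probability

$$U(t)=p\{X(t)\}.$$

Screening stops at the first positive result. We observe the times and results of the screens performed, and the size at the positive screen if there is one. The sample consists of $n$ independent subjects, and the parameter is $\theta=(p,Q)$. If onset is the time at which a size $y_0$ is reached, the interval-censored model of Cheng et al. (2013) corresponds to $p(y)=1(y\ge y_0)$.

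For $j\ge1$, boxes $B\subset[0,1]^j$ and $h,y\in[0,1]$, define

$$\begin{aligned}
A_\theta(B)&=\int_{B\cap S_j}E\prod_{l=1}^j\{1-U(s_l)\}\,ds,\\
\alpha_\theta(y)&=\int_0^1E\big[U(t)1\{X(t)\le y\}\big]\,dt,\\
\beta_\theta(h,y)&=\int_{S_2}1(t-s\le h)\,E\big[\{1-U(s)\}U(t)1\{X(t)\le y\}\big]\,ds\,dt.
\end{aligned}$$

Each has an unbiased estimate, namely the sample mean of, respectively,

$$\frac{1\{\text{first $j$ screens negative},\ (V_1,\dots,V_j)\in B\}}{\varphi_j(V_1,\dots,V_j)},\qquad
\frac{1\{\text{detected at }V_1,\ X(V_1)\le y\}}{\varphi_1(V_1)},$$

$$\frac{1\{\text{detected at }V_2,\ V_2-V_1\le h,\ X(V_2)\le y\}}{\varphi_2(V_1,V_2)}.$$

Let $d_n(\theta)$ be the supremum of the absolute differences between these estimates and their values under $\theta$, over all $j,B,h,y$. Define $d(\theta,\theta')$ in the same way for two parameters.

For a given parameter space, the estimator $\hat\theta=(\hat p,\hat Q)$ is any element satisfying

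$$d_n(\hat\theta)\le\inf_\theta d_n(\theta)+n^{-1}.\tag{1}$$

It needs no bandwidth or choice of polynomial degree. The parameter spaces below are standard Borel spaces, so the Jankov–von Neumann theorem provides a universally measurable choice. Functionals of $Q$ are estimated by substituting $\hat Q$.

## 3. IDENTIFIABILITY AND THE MINIMAX RATE

THEOREM 1. *Suppose that $\varphi_j>0$ almost everywhere on $S_j$ for every $j$. The $\varphi_j$ need not be known.*

*(a) Among parameters with strictly increasing $p$, the distribution of the data determines $Q$. It also determines $p\circ X$ for $Q$-almost every $X$.*

*(b) If $p$ is constant on a nondegenerate interval, then $Q$ is not identifiable, even when $p$ is known.*

Part (b) includes the error-free test. For the rates we use two conditions.

*Condition 1.* The $\varphi_j$ are known, and $\lambda_0^j\le\varphi_j\le\lambda_1^j$ on $S_j$ for all $j$, where $0<\lambda_0\le\lambda_1<\infty$.

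*Condition 2.* For a constant $\kappa\ge1$, we have $p(y')-p(y)\ge(y'-y)/\kappa$ whenever $y<y'$.

*Remark.* Condition 1 holds for a renewal process whose gap density is bounded above and away from zero on $(0,1)$. This includes the Poisson screening simulated by Cheng et al. (2013). Condition 2 allows $p$ to jump, for example at zero. No smoothness, Markov property or independence between onset and growth is imposed on $Q$.

Let $\Theta$ consist of all pairs $(p,Q)$ satisfying Condition 2. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $k$, and whose values may change.

THEOREM 2. *(a) Under Condition 1, for all large $n$,*

$$c\,\frac{(\log\log n)^2}{\log n}\le\inf_{\tilde Q}\sup_{\Theta}E\,W(\tilde Q,Q)\le\sup_\Theta E\,W(\hat Q,Q)\le C\,\frac{(\log\log n)^2}{\log n},$$

*where the infimum is over all estimators. A lower bound of the same order holds when $p$ is known, for every Lipschitz $p$ satisfying Condition 2.*

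*(b) If the $n$ trajectories are observed completely and without error, the minimax risk is of exact order $1/\log n$.*

*(c) Suppose instead that $N\le k$, where $k\ge2$, and that $\varphi_j>0$ almost everywhere for $j\le k$. The supremum of $W(Q,Q')$ over pairs of parameters in $\Theta$ giving the same distribution of the data lies between $c(\log k)/k$ and $C(\log k)/k$.*

The loss $W$ covers all Lipschitz features of the trajectory at once, which is why even complete observation gives a logarithmic rate. Individual features can behave differently.

## 4. THE TUMOR GROWTH FUNCTION

Let $\tau_y=\inf\{t:X(t)\ge y\}\wedge1$. Fix a reference size $y_0\in(0,1)$ and call $T=\tau_{y_0}$ the onset time. Fix $u\in(0,1)$ and a nonzero Lipschitz weight $\chi:[0,1]\to[0,1]$ with compact support in $(0,1-u)$. The growth function at $u$ is

$$G(u)=\frac{E\{\chi(T)X(T+u)\}}{E\,\chi(T)}.$$

The weight keeps $T$ and $T+u$ inside the study period. When growth after onset is independent of $T$, it cancels and $G$ is the function studied by Cheng et al. (2013).

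*Condition 3.* For a constant $\kappa_1$, the function $p$ and almost every trajectory are $\kappa_1$-Lipschitz. Almost every trajectory has slope at least $1/\kappa_1$ wherever $|X(t)-y_0|<1/\kappa_1$. Also, $E\chi(T)\ge1/\kappa_1$.

THEOREM 3. *Assume Condition 1, and let $\Theta_1$ be the parameter space defined by Conditions 2 and 3. For all large $n$, the estimator (1) over $\Theta_1$ satisfies*

$$\sup_{\Theta_1}E|\hat G(u)-G(u)|\le C\,\frac{\log\log n}{\log n}.$$

*Conversely, fix any Lipschitz $p$ satisfying Condition 2. If $\kappa_1$ is large enough, every estimator has maximal risk at least $c\log\log n/\log n$. This holds even when $p$ is known, growth is independent of onset, and onset has a known uniform distribution on an interval containing the study period.*

Averaging times at fixed sizes is much easier than averaging sizes at a fixed time after onset. Let

$$M(y_1,y_2)=E(\tau_{y_2}-\tau_{y_1})$$

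be the mean time spent between sizes $y_1$ and $y_2$ during the study. If all tumors cross both sizes during the study, $M(y,2y)$ is the mean doubling time at size $y$.

THEOREM 4. *Under Condition 1, for every $y_*>0$, the estimator (1) over $\Theta$ satisfies*

$$\sup_\Theta E\sup_{y_*\le y_1<y_2\le1}|\hat M(y_1,y_2)-M(y_1,y_2)|\le Cn^{-1/4}.$$

*If $p$ is known and held fixed in (1), the bound is $Cn^{-1/2}$.*

We do not claim that the exponent $1/4$ is optimal.

## 5. POLYNOMIAL APPROXIMATION ON THE MONOTONE FUNCTIONS

A polynomial of degree $k$ on $\mathcal X$ is a finite linear combination of products of at most $k$ integrals $\int_Ix(t)\,dt$ over intervals $I$. The first $k$ screens determine the expectation of any such polynomial in $U$.

THEOREM 5. *There are absolute constants $c,C$ such that, for $k\ge2$,*

$$c\,\frac{\log k}{k}\le\sup_\Phi\ \inf_P\ \sup_{x\in\mathcal X}|\Phi(x)-P(x)|\le C\,\frac{\log k}{k}.$$

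*Here $\Phi$ ranges over the 1-Lipschitz functionals and $P$ over the polynomials of degree $k$.*

Jackson's classical theorem gives the order $1/k$ on an interval. Passing from an interval to the set of all monotone functions therefore costs exactly one logarithm.

The elements of $\mathcal X$ can also be read as distribution functions. The proof then shows that the joint law of $k$ terms of an infinite exchangeable sequence in $[0,1]$ determines its de Finetti measure to within a worst-case $W$-distance of exact order $(\log k)/k$.

## 6. DISCUSSION

Size-dependent false negatives have two effects. They make the distribution of the trajectory identifiable. They also blur the time of onset, so that under Condition 3 no method estimates the growth function at a uniformly polynomial rate. Theorem 4 suggests mean transit times as a more stable summary. Theorem 3 does not cover the error-free test, which violates Condition 2.

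Clinical diagnosis between screens fits into the model. Scale the true sizes to $[0,1/2]$ and suppose that $p(1/2)<1$. Set $X(t)=1$ from the time of clinical diagnosis, and extend $p$ linearly to $p(1)=1$. Record the next scheduled screen as positive; its time can be simulated under a known design. The upper bound in Theorem 2(a) then applies to the joint law of the time of diagnosis and the preceding trajectory, with arbitrary dependence between them.

Condition 1 allows many closely spaced screens, but some of the information survives without them. Suppose that $p$ is known and satisfies Condition 2, that rounds occur at the times $i/k$, and that every attendance pattern has positive probability. The data determine $E\prod_{i\in H}\{1-U(i/k)\}$ for every set $H$ of rounds. They therefore determine the joint law of the $k$ results that would be seen if screening never stopped. Averaging these results over blocks of about $k^{2/3}$ rounds recovers $U$ with expected $L_1$ error $O(k^{-1/3})$. Hence $Q$ is determined to that accuracy. We do not know the exact order for this design.

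The substantive assumptions are that attendance is independent of the disease and that test results are conditionally independent with a sensitivity depending only on size. We have not addressed efficient computation of (1).

## APPENDIX: THE PROOFS OF THEOREMS 1–5

Call two probability measures on a compact set $K\subset\mathbb R^m$ *$k$-matched* if their moments agree up to total degree $k$. For continuous $\phi$, the Hahn–Banach and Riesz representation theorems give

$$2\min_{\deg P\le k}\max_K|\phi-P|=\max\Big\{\int\phi\,d(\mu_1-\mu_0):\ \mu_0,\mu_1\text{ are $k$-matched}\Big\}.\tag{A1}$$

The one-dimensional inequalities of Jackson, Markov and Bernstein used below are in DeVore & Lorentz (1993).

### A·1. *The upper bound in Theorem 5*

The first lemma is free of dimension. Its proof is modelled on the adversary method of quantum query complexity (Lee et al., 2011; Belovs, 2023), but uses no result from that theory.

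LEMMA A1. *Let $\mu,\mu'$ be $k$-matched laws of a finite probability vector $\nu=(\nu_i)$. Let $v_i\in\mathbb R^D$ have Euclidean norms at most $L$, and let $Z\sim N(0,I_D)$ be independent of $\nu$. The total variation distance between the two laws of $\sum_i\nu_iv_i+Z$ is at most $2(L/k)^{1/2}$.*

*Proof.* Put $z_i=\pm\nu_i^{1/2}$ with independent fair signs. The two laws of $z$ are supported on the unit sphere and are $2k$-matched. Let $\mathcal H,\mathcal H'$ be their complex $L_2$ spaces. Let $\mathsf Z_i,\mathsf Z_i'$ denote multiplication by $z_i$ in these spaces.

Let $\Pi_r$ be the orthogonal projection in $\mathcal H$ onto the polynomials of degree at most $r$, and put $\mathsf E_r=\Pi_r-\Pi_{r-1}$, with $\Pi_{-1}=0$. Mapping a polynomial of degree at most $k$ to itself defines an isometry $\iota$ from the range of $\Pi_k$ into $\mathcal H'$. Extend $\iota$ by zero, and set

$$\mathsf S=k^{-1}\sum_{r=0}^{k-1}\iota\,\Pi_r,\qquad \mathsf C_i=\mathsf Z_i'\mathsf S-\mathsf S\mathsf Z_i .$$

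Then $\mathsf S$ is a contraction and $\mathsf S1=1$.

Since $\mathsf Z_i$ is self-adjoint and raises degree by at most one,

$$\mathsf Z_i\Pi_r-\Pi_r\mathsf Z_i=\mathsf E_{r+1}\mathsf Z_i\mathsf E_r-\mathsf E_r\mathsf Z_i\mathsf E_{r+1}.$$

Also $\mathsf Z_i'\iota\Pi_r=\iota\mathsf Z_i\Pi_r$ for $r<k$. Thus $\mathsf C_i=k^{-1}\iota(\mathsf R_i-\mathsf R_i^*)$, where $\mathsf R_i=\sum_{r<k}\mathsf E_{r+1}\mathsf Z_i\mathsf E_r$. Orthogonality and $\sum_i z_i^2=1$ give

$$\sum_i\|\mathsf R_i\phi\|_2^2\le\sum_r\sum_i\|\mathsf Z_i\mathsf E_r\phi\|_2^2\le\|\phi\|_2^2,$$

and the same bound holds for $\mathsf R_i^*$. Consequently, for unit vectors $\phi,\phi'$,

$$\sum_i\|\mathsf C_i\phi\|_2^2\le4/k^2,\qquad\sum_i\|\mathsf C_i^*\phi'\|_2^2\le4/k^2.\tag{A2}$$

Write $v(z)=\sum_i z_i^2v_i$. For $\xi\in\mathbb R^D$, put $g_i=\xi\cdot v_i$ and $\phi_t(z)=\exp\{\mathrm it\,\xi\cdot v(z)\}$, regarded as an element of either space. Let $\gamma_\xi(t)=\langle\mathsf S\phi_t,\phi_t\rangle_{\mathcal H'}$, so that $\gamma_\xi(0)=1$. The identity $(\mathsf Z_i')^2\mathsf S-\mathsf S\mathsf Z_i^2=\mathsf Z_i'\mathsf C_i+\mathsf C_i\mathsf Z_i$ gives

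$$|\gamma_\xi'(t)|=\Big|\sum_ig_i\big(\langle\mathsf C_i\phi_t,\mathsf Z_i'\phi_t\rangle+\langle\mathsf Z_i\phi_t,\mathsf C_i^*\phi_t\rangle\big)\Big|\le\frac4k\Big(\sum_ig_i^2\bar\nu_i\Big)^{1/2}.$$

Here $\bar\nu_i$ is the common mean of $\nu_i$, and we used (A2) and $|\phi_t|=1$. For $\xi\sim N(0,I_D/4)$ it follows that $|E\gamma_\xi(1)-1|\le2L/k$.

Let $\psi_y(z)$ be the square root of the $N\{v(z),I_D\}$ density at $y$. Then

$$\int\psi_y(z)\psi_y(z')\,dy=e^{-|v(z)-v(z')|^2/8}=E\,e^{\mathrm i\xi\cdot\{v(z)-v(z')\}}.$$

The operator $\mathsf S$ has a bounded integral kernel, so Fubini's theorem gives $E\gamma_\xi(1)=\int\langle\mathsf S\psi_y,\psi_y\rangle\,dy$. Let $f,f'$ be the two densities in the lemma. As $\mathsf S$ is a contraction, the last integrand has modulus at most $\{f(y)f'(y)\}^{1/2}$. Hence $\int(ff')^{1/2}\ge1-2L/k$. The total variation distance is at most $\{2-2\int(ff')^{1/2}\}^{1/2}$, which proves the lemma. ∎

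Now let $\Phi$ be 1-Lipschitz. Add a constant so that $\Phi(\mathcal X)\subset[0,1]$, and extend $\Phi$ to a 1-Lipschitz functional on $L_1$. Choose $m=2^J$ with $k\le m<2k$. Replacing $x\in\mathcal X$ by its averages over $m$ equal bins moves it by at most $1/m$. It therefore suffices to treat

$$x=\sum_{i=0}^m\nu_i1_{[i/m,1]},$$

where $\nu$ is a probability vector that is affine in the bin averages.

Expand $x$ in the $m$ Haar functions $h_I$, including the constant, normalised to take the values $\pm1$ on their supports. Each $1_{[i/m,1]}$ has at most $J+1$ nonzero coefficients, all bounded by one. For $0<r\le1$, let

$$\zeta=\frac{r}{10(J+1)^{1/2}}\sum_IZ_Ih_I,$$

with independent standard normal $Z_I$. Then $E\|\zeta\|\le r/10$. For any $a$, the probability $\mathrm{pr}\{\Phi(x+\zeta)>a\}$ is thus at most $0.1$ if $\Phi(x)\le a-r$, and at least $0.9$ if $\Phi(x)\ge a+r$.

Apply Lemma A1 with $L=10(J+1)/r$, and then (A1). This probability is uniformly within $0.1$ of a polynomial in $\nu$ of degree $\lceil100L\rceil$. Adding $0.1$ and dividing by $1.2$, we obtain a polynomial $P_{a,r}$ of degree at most $C(J+1)/r$ such that

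$$0\le P_{a,r}\le1,\qquad P_{a,r}\le\tfrac14\ \text{ if }\Phi\le a-r,\qquad P_{a,r}\ge\tfrac34\ \text{ if }\Phi\ge a+r.$$

We combine these polynomials by a noisy bisection, allocating repetitions as in robust phase estimation (Kimmel et al., 2015). Start from $[0,1]$. At stage $s=0,\dots,s_*-1$ the current interval has length $\ell_s=(3/4)^s$ and some midpoint $a$. Toss $8(s_*-s)+1$ independent coins with success probability $P_{a,\ell_s/4}(x)$. Keep the upper three quarters of the interval if most succeed, and the lower three quarters otherwise. Output the final midpoint.

By Hoeffding's inequality, $\Phi(x)$ is first excluded at stage $s$ with probability at most $e^{-(s_*-s)}$. In that case the final error is at most $\ell_s$. The expected error is therefore at most

$$\ell_{s_*}\sum_{i\ge0}\{4/(3e)\}^i\le2\ell_{s_*}.$$

The probability of each sequence of tosses is a product of polynomials. Hence the expected output is a polynomial, of degree at most

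$$C(J+1)\sum_{s<s_*}(s_*-s)/\ell_s\le C(J+1)/\ell_{s_*}.$$

Choose $s_*$ as large as possible subject to this bound being at most $k$, or $s_*=0$ if there is no such choice. The error is then at most $C(\log k)/k$. The resulting polynomial takes values in $[0,1]$ and depends only on the $m<2k$ bin averages. ∎

### A·2. *The lower bound in Theorem 5*

It suffices to consider large $k$. We construct two well separated sets of trajectories that no bounded polynomial of degree $k$ can distinguish.

*Step 1: coordinates.* Let $m=4^J$ be the largest power of four not exceeding $k^{1/5}$, and put $t_l=(l-1/2)/m$. For a probability vector $\nu\in\mathbb R^m$, let $x_\nu=\sum_l\nu_l1_{[t_l,1]}$. Let $\mathcal I$ be the set of 4-adic intervals of length $4^{-j}$ with $J/2\le j<J$. It has fewer than $m$ elements, and the number of levels $j$ is $J'=\lfloor J/2\rfloor\asymp\log k$.

Let $\psi$ be piecewise linear, with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. Let $\psi_I$ be $\psi$ transported affinely to $I$, with unchanged height.

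On the grid $(t_l)$, each $\psi_I$ has sum zero and is symmetric about the midpoint of $I$. It is therefore orthogonal to affine functions. Every coarser $\psi_{I'}$ is affine on $I$, so the vectors $\{\psi_I(t_l)\}_l$ are mutually orthogonal. The averages of $\psi_I$ on the quarters of $I$ are $\pm1/2$, whence

$$\gamma_I:=m^{-1}\sum_l\psi_I(t_l)^2\ge|I|/4\ge1/m.$$

For $w\in\mathbb C^{\mathcal I}$ define

$$\nu_l(w)=m^{-1}\Big\{1+\sum_Iw_I\gamma_I^{-1/2}\psi_I(t_l)\Big\}.$$

Then $\sum_l\nu_l=1$ and $m^{-1}\sum_l|m\nu_l-1|^2=|w|^2$. Put $R=1/(4m^{1/2})$. If $|w|\le2R$, then $|m\nu_l-1|\le1/2$. For real $w$ in this ball, $\nu(w)$ is a probability vector and

$$\int\psi_I'\,x_{\nu(w)}=-\gamma_I^{1/2}w_I.\tag{A3}$$

*Step 2: bounded polynomials have almost no high frequencies.* Let $P$ be a polynomial of degree $k$ in $\nu$ with $|P|\le1$ on the simplex, and write $P(w)$ for $P\{\nu(w)\}$. We claim that

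$$|P(w)|\le\exp(2k|\mathrm{Im}\,w|)\qquad(|w|\le2R).\tag{A4}$$

Bounds of this type are classical (Baran, 1992), and here is a direct proof. Write the vector of principal square roots of the $\nu_l(w)$ as $a+\mathrm ib$. Then $|a|^2-|b|^2=1$ and $a\cdot b=0$. Hence this vector equals $e_1\cos(\mathrm is)+e_2\sin(\mathrm is)$ for orthonormal $e_1,e_2$, with $\sinh s=|b|$.

Evaluating $P$ at the coordinatewise square of $e_1\cos t+e_2\sin t$ gives a trigonometric polynomial of degree at most $2k$, bounded by one for real $t$. Its modulus at $\mathrm is$ is at most $e^{2ks}\le e^{2k|b|}$. Finally, $b_l=\mathrm{Im}\,\nu_l/(2a_l)$ and $a_l^2\ge1/(2m)$, so $|b|\le|\mathrm{Im}\,w|$. This proves (A4).

Put $N_0=m^2$, so that $N_0/k\le R$. Cauchy's estimate on a disc of radius $l/k$ gives $|\partial_e^lP(w)|\le(8k)^l$ for real $|w|\le R$, real unit vectors $e$ and $l\le N_0$.

Let $\rho$ be the density of the sum of $N_0$ independent uniform vectors on the cube of half-width $R/(N_0m^{1/2})$ in $\mathbb R^{\mathcal I}$. It is continuous and supported in $|w|\le R$. A directional derivative of each uniform density is a measure of total variation at most $K_0=4m^{7/2}$. Thus $\partial_e^l\rho$ has total variation at most $K_0^l$ for $l\le N_0$. Since $mK_0\le k$, integration by parts and Leibniz's rule give the Fourier bounds

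$$|\hat\rho(\xi)|\le\{k/(m|\xi|)\}^{N_0},\qquad|\widehat{\rho P}(\xi)|\le(9k/|\xi|)^{N_0}.\tag{A5}$$

*Step 3: two laws for a vector of parities.* For every large $D$ there are two laws on $\{0,1\}^D$ with the following properties. Their supports are at Hamming distance at least $D/10$, and under both, any set of fewer than $D/10$ coordinates consists of independent fair bits.

Indeed, a Hamming ball of radius $D/10$ has at most $2^{0.47D}$ points. The Gilbert–Varshamov argument gives a linear code of dimension $\lfloor D/2\rfloor$ and minimum distance at least $D/10$. The uniform law on any coset of its dual has the independence property. The balls of radius $D/10$ around the dual code do not cover the cube, so some coset is at distance at least $D/10$ from it.

We use this construction twice, as in the block composition of dual polynomials (Bun & Thaler, 2022). For $e\in\{0,1\}$, draw one bit for each level from the $e$th law with $D=J'$. Then, independently for each level $j$, draw $(b_I:|I|=4^{-j})$ from the law with $D=4^j$ selected by that level's bit. Call the resulting law of $b$ $\Lambda_e$. It has two properties.

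(i) If $b$ and $b'$ are in the supports of $\Lambda_0$ and $\Lambda_1$, then $\sum_{I:\,b_I\ne b_I'}|I|\ge J'/100$.

(ii) For $a\in\mathbb Z^{\mathcal I}$, the mean of $(-1)^{a\cdot b}$ is the same under both laws unless $\sum_{I:\,a_I\text{ odd}}|I|\ge J'/100$.

For (i), at least $J'/10$ levels have different selecting bits, and each contributes at least $1/10$. For (ii), condition on the selecting bits, so that the mean factorises over levels. A factor can depend on its selecting bit only if at least a tenth of the $a_I$ at that level are odd. If the sum in (ii) is below $J'/100$, there are fewer than $J'/10$ such levels, and their selecting bits have the same joint law for both values of $e$.

*Step 4: two sets that polynomials cannot distinguish.* Put $\Delta=\pi(J')^{1/2}/(360k)$ and

$$\Gamma_b=\{w:\ \gamma_I^{1/2}w_I/\Delta\in b_I+2\mathbb Z\text{ for all }I\},\qquad\xi_a=(\pi a_I\gamma_I^{1/2}/\Delta)_{I}.$$

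Let $v$ be the covolume of $\Gamma_0$. Define positive functionals

$$\mathcal L_e(F)=v\,E_{b\sim\Lambda_e}\sum_{w\in\Gamma_b}\rho(w)F(w).$$

For $F=1$ or $F=P$, Poisson summation, justified by (A5), gives

$$\mathcal L_e(F)=\sum_{a\in\mathbb Z^{\mathcal I}}\widehat{\rho F}(\xi_a)\,E_{\Lambda_e}(-1)^{a\cdot b}.$$

Every $a$ satisfies $|\xi_a|\ge18k|a|_\infty/m$. Hence, as $k\to\infty$,

$$|\mathcal L_e(1)-1|\le\sum_{s\ge1}(2s+1)^m(18s)^{-m^2}\to0.$$

By (ii) and $\gamma_I\ge|I|/4$, only terms with $|\xi_a|\ge18k$ contribute to $\mathcal L_1(P)-\mathcal L_0(P)$. At most $(2^{l+3}m)^m$ vectors $a$ have $|\xi_a|\le18k\,2^{l+1}$. Therefore, uniformly in $P$,

$$|\mathcal L_1(P)-\mathcal L_0(P)|\le\sum_{l\ge0}(2^{l+3}m)^m\,2^{-(l+1)m^2}\to0.$$

Let $B_e$ be the finite set of trajectories $x_{\nu(w)}$ charged by $\mathcal L_e$. For large $k$, no polynomial as in Step 2 can be at most $1/4$ on $B_0$ and at least $1/2$ on $B_1$.

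*Step 5: the sets are far apart.* Let $f$ be the difference of an element of $B_0$ and an element of $B_1$. Let $f_j$ be its averages on the 4-adic intervals of level $j$. By (i) and (A3), $|\int\psi_I'f|\ge\Delta$ for a collection of intervals of total length at least $J'/100$.

The function $\psi_I'$ has mean zero, is constant on the quarters of $I$, and is bounded by $12/|I|$. So for each such interval $I$, of level $j$, we have $|f_{j+1}-f_j|\ge\Delta/12$ on at least one of its quarters. Count, for each $t$, the levels among our $J'$ at which this inequality holds. The count is at most $J'$ and has integral at least $J'/400$. It is therefore at least $J'/800$ on a set of measure at least $1/800$.

The martingale square function inequality of Burkholder (1966) states that, for an absolute constant $C$ and all $s>0$,

$$s\cdot\mathrm{Leb}\Big\{\sum_j(f_{j+1}-f_j)^2\ge s^2\Big\}\le C\|f\|.$$

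It follows that $\|f\|\ge c\Delta(J')^{1/2}$. The distance $\eta$ between $B_0$ and $B_1$ is thus at least $c(\log k)/k$.

Take $\Phi(x)=\min\{\mathrm{dist}(x,B_0),\eta\}$. If a polynomial $P$ of degree $k$ were within $\eta/3$ of $\Phi(x_\nu)$ on the simplex, then $3P/(4\eta)$ would contradict Step 4. This proves Theorem 5. By (A1), we also obtain $k$-matched laws $\mu_0,\mu_1$ of $\nu$ with

$$\int\Phi(x_\nu)\,d(\mu_1-\mu_0)\ge c(\log k)/k.\tag{A6}$$

After decreasing $c$, this holds for every $k\ge2$, since a pair matched to a higher degree is also $k$-matched. ∎

### A·3. *Four lemmas for the screening model*

LEMMA A2. *Under Condition 1, $E\,d(\hat\theta,\theta)\le Cn^{-1/2}$ uniformly over the parameter space.*

*Proof.* We have $d(\hat\theta,\theta)\le2d_n(\theta)+1/n$. For a square-integrable weight $w$ and a suitably measurable class of sets of Vapnik–Chervonenkis dimension $v$, the expected supremum of the centred sample means of $w1_B$ is at most $C(vEw^2/n)^{1/2}$ (van der Vaart & Wellner, 1996, Theorems 2·6·4 and 2·14·1).

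For the boxes in dimension $j$, we have $v=2j$ and $Ew^2\le\int_{S_j}\varphi_j^{-1}\le\lambda_0^{-j}/j!$. The resulting bounds are summable in $j$. The classes defining $\alpha$ and $\beta$ have bounded dimension and bounded weights. ∎

In the next two lemmas, $\theta=(p,Q)$, $\theta'=(p',Q')$ and $\delta=d(\theta,\theta')\le1$.

LEMMA A3. *Let $P$ be a polynomial of degree $k$ in the averages over $m\le2k$ equal bins, with $|P|\le2$ on $\mathcal X$. Then*

$$|E_\theta P(U)-E_{\theta'}P(U)|\le(Ck)^{4k}\delta.$$

*Only the boxes of dimension at most $k$ are needed in $\delta$.*

*Proof.* Let $I_i$ be the bins and $\bar x_i$ the averages. As $x$ ranges over $\mathcal X$, the variables $z_i=2m\bar x_i-2i+1$ cover $[-1,1]^m$. Expand $P$ in products of Chebyshev polynomials in the $z_i$. There are at most $(m+1)^k$ terms, with coefficients bounded by $2^{k+1}$. The absolute monomial coefficients of each product sum to at most $3^k$.

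Each $z_i$ is affine in $w_i=\int_{I_i}(1-x)$, with absolute coefficients summing to at most $4m^2$. Thus the absolute coefficients of $P$ in the $w_i$ sum to at most $(Ck)^{3k}$. Finally, for $x=U$ and $i_1\le\dots\le i_j$, the expectation of $w_{i_1}\cdots w_{i_j}$ is $A_\theta(I_{i_1}\times\dots\times I_{i_j})$ times the product of the factorials of the multiplicities. That product is at most $k^k$. ∎

LEMMA A4. *Regard $\alpha=\alpha_\theta$ as a measure on sizes. For every interval $I$,*

$$\Big|\int_I(p-p')\,d\alpha\Big|\le16\delta^{1/2},\qquad\int(p-p')^2\,d\alpha\le32\delta^{1/2}.$$

*Only $\alpha$ and $\beta$ are needed in $\delta$.*

*Proof.* Since $q=1-U$ is monotone with values in $[0,1]$,

$$\Big|\frac{\beta_\theta(h,y)}h-\int_{[0,y]}(1-p)\,d\alpha\Big|\le E\int_0^1\Big|\frac1h\int_{(t-h)_+}^tq(s)\,ds-q(t)\Big|\,dt\le2h.$$

Write $\alpha'=\alpha_{\theta'}$. Take $h=\delta^{1/2}$, or let $h\to0$ if $\delta=0$. The measures $p\,d\alpha$ and $p'\,d\alpha'$ then differ by at most $6\delta^{1/2}$ on each $[0,y]$.

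A monotone function with values in $[0,1]$, restricted to an interval, is a mixture of indicators of intervals. Hence $|\int_{[0,y]}p'\,d(\alpha-\alpha')|\le2\delta$, and the first bound follows. Integrating the monotone functions $p$ and $p'$ against $(p-p')\,d\alpha$ gives the second. ∎

The last lemma prevents the recorded size from distinguishing two hypotheses.

LEMMA A5. *Let a trajectory be indexed by $(\nu,\sigma)$, with $\sigma\in\{0,1\}$. Suppose that before a fixed time $t_0$ it depends only on $\nu$, with $U(t)$ affine in $\nu$. Suppose that from $t_0$ onwards it depends only on $\sigma$.*

*Let $\mu_0,\mu_1$ be $k$-matched and let $\sigma$ be a fair bit. Draw $\nu$ from $\mu_\sigma$ under $Q_0$, and from $\mu_{1-\sigma}$ under $Q_1$. Given any schedule with at most $k$ screens, the data have the same law under $Q_0$ and $Q_1$.*

*Proof.* Outcomes with detection before $t_0$ involve only $\nu$, whose marginal law is $(\mu_0+\mu_1)/2$ in both cases. For any other outcome, condition on $\sigma$. The recorded size, if any, is then fixed. The probability of the sequence of results is a polynomial of degree at most $k$ in $\nu$, so it has the same mean under $\mu_0$ and $\mu_1$. ∎

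Under Condition 1, put $k_n=\lceil2\log n/\log\log n\rceil$. Then

$$n\,\mathrm{pr}(N>k_n)\le n\lambda_1^{k_n+1}/(k_n+1)!\to0.\tag{A7}$$

For two hypotheses that agree on all schedules with at most $k_n$ screens, the total variation distance between the laws of the sample therefore tends to zero. By the two-point argument, the minimax risk is at least a quarter of the distance between the two targets for large $n$.

### A·4. *The proofs of Theorems 1 and 2*

For strictly increasing $p$, put $p^{-1}(x)=\sup\{y:p(y)\le x\}$ for $x\in[0,1]$. This function is continuous and satisfies $p^{-1}\{p(y)\}=y$. Under Condition 2 it is $\kappa$-Lipschitz.

*Proof of Theorem 1.* Put $m_j(s)=E\prod_{l\le j}\{1-U(s_l)\}$, with $m_0=1$. The distribution of the data determines $\varphi_jm_{j-1}$ and $\varphi_jm_j$ almost everywhere. These are the sub-densities of the first $j$ screening times on the events that the $j$th screen is performed, and that it is performed and negative.

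Since $0\le m_j\le m_{j-1}$, induction determines every $m_j$. It also determines $\varphi_j$ wherever $m_{j-1}>0$. Thus $A_\theta$, $\alpha_\theta$ and $\beta_\theta$ are determined, and observationally equivalent parameters have $d(\theta,\theta')=0$.

The $m_j$ give all joint moments of the bounded variables $\int_IU$, and hence the law of $U$. Lemma A4 gives $p=p'$ almost everywhere for $\alpha$. Because $p>0$ on $(0,1]$ and both sensitivities vanish at zero, $p\circ X=p'\circ X$ for $Q$-almost every $X$. Hence $p'\circ X$ has the same law under $Q$ and $Q'$. Applying $(p')^{-1}$ proves (a).

For (b), let $p$ be constant on $[y_1,y_2]$ and put $\epsilon=(y_2-y_1)/3$. Let $X=y_1+\epsilon\sigma_1$ before time $1/2$, and $X=y_2-\epsilon\sigma_2$ afterwards, where $\sigma_1$ is a fair bit. Test results are independent of the trajectory, and only one size is seen. The choices $\sigma_2=\sigma_1$ and $\sigma_2=1-\sigma_1$ therefore give the same distribution of the data but different $Q$. ∎

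*Proof of the upper bounds in Theorem 2(a) and (c).* Let $\theta,\theta'\in\Theta$. The numbers $y$ and $(p')^{-1}\{p(y)\}$ both lie in $[0,\kappa p(y)]$, and they differ by at most $\kappa|p(y)-p'(y)|$. The cube of their absolute difference is thus at most $\kappa^3\{p(y)-p'(y)\}^2p(y)$. Lemma A4 and Hölder's inequality give

$$E_\theta\|X-(p')^{-1}\circ U\|\le C\delta^{1/6}.$$

If $\Phi$ is 1-Lipschitz, then $x\mapsto\Phi\{(p')^{-1}\circ x\}$ is $\kappa$-Lipschitz on $\mathcal X$. Approximate it by the polynomial of Section A·1 and apply Lemma A3. For every $k\ge2$ we obtain

$$W(Q,Q')\le C\delta^{1/6}+C(\log k)/k+(Ck)^{4k}\delta.\tag{A8}$$

For (a), take $\theta'=\hat\theta$ and $k=\lfloor\log n/(10\log\log n)\rfloor$. Then $(Ck)^{4k}\le n^{2/5+o(1)}$, and Lemma A2 gives the result.

For (c), the argument for Theorem 1 shows that equivalent parameters have the same $\alpha$, the same $\beta$, and the same $A(B)$ in dimensions at most $k$. These are the only quantities used in (A8), so it applies with $\delta=0$. ∎

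*Proof of the lower bounds in Theorem 2(a) and (c).* Fix a Lipschitz $p$ satisfying Condition 2, for example $p(y)=y$. Take $\Phi,\mu_0,\mu_1$ from (A6). Define $X=p^{-1}\circ U$, where

$$U(t)=p(1)x_\nu(2t)/3\quad(t<1/2),\qquad U(t)=p(1)(1+\sigma)/2\quad(t\ge1/2).$$

Let $Q_0,Q_1$ be as in Lemma A5.

Two such trajectories are at distance at least $c(\|x_\nu-x_{\nu'}\|+|\sigma-\sigma'|)$. Since $0\le\Phi\le1$, the quantity $(2\sigma-1)\Phi(x_\nu)$ is a $C$-Lipschitz function of $X$. Its means under $Q_0$ and $Q_1$ differ by the left side of (A6). Hence $W(Q_0,Q_1)\ge c(\log k)/k$. Lemma A5 proves (c). Taking $k=k_n$ and using (A7) proves (a). ∎

*Proof of Theorem 2(b).* This is a standard covering and packing argument. The monotone step functions on $m$ equal bins with values in $\{0,1/m,\dots,1\}$ form a $2/m$-net of $\mathcal X$ with at most $4^m$ elements. The empirical law therefore has risk at most $4/m+(4^m/n)^{1/2}$. Take $m=\lfloor(\log n)/2\rfloor$.

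Conversely, consider the functions equal to $(i-1+b_i)/m$ on the $i$th bin, with $b\in\{0,1\}^m$. By the Gilbert–Varshamov bound, for a suitable $m\asymp\log n$ there are $4n$ of them at mutual distances at least $c/\log n$. Arrange these in $2n$ pairs, select one member of each pair at random, and let $Q$ be uniform on the selection.

At least $n$ pairs are absent from the sample. Reversing the selection in all absent pairs gives a law with the same posterior probability, at distance at least $c/(2\log n)$. The Bayes risk is therefore at least $c/(4\log n)$. ∎

### A·5. *The proofs of Theorems 3 and 4*

*Proof of the upper bound in Theorem 3.* Let $\theta,\theta'\in\Theta_1$, put $x_0=p(y_0)$, and let $k$ be large. There is a random variable $\xi$ on $[0,1]$ whose distribution function $H$ is a polynomial of degree at most $k$ and which satisfies $E|\xi-x_0|\le C/k$.

To construct it, take the density proportional to $\{\mathsf T_r(x-x_0)/(x-x_0)\}^4$, where $\mathsf T_r$ is the Chebyshev polynomial of the largest odd degree $r\le k/4$. This expression is at most $C\min(r^4,|x-x_0|^{-4})$, and at least $cr^4$ when $|x-x_0|\le1/r$. These bounds give the claim.

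By Jackson's theorem, choose a polynomial $R$ of degree $k$ with $|R-p^{-1}|\le C/k$ on $[0,1]$. Using averages over $k$ equal bins, define

$$P(x)=\sum_{i:\,\chi(i/k)\ne0}\chi(i/k)\{H(\bar x_i)-H(\bar x_{i-1})\}\,R(\bar x_{i+\lfloor uk\rfloor}).$$

Let $i^*$ be the first bin with $\bar x_i\ge\xi$, or $k$ if there is none. For $x\in\mathcal X$, the value $P(x)$ is the expectation over $\xi$ of $\chi(i^*/k)R(\bar x_{i^*+\lfloor uk\rfloor})$. In particular $|P|\le2$ on $\mathcal X$, and $P$ has degree at most $2k$.

Suppose that $x=p\circ X$, with $X$ satisfying Condition 3. The time spent by $x$ between the levels $x_0$ and $\xi$ is at most $\kappa\kappa_1|\xi-x_0|$. Hence $|i^*/k-T|\le\kappa\kappa_1|\xi-x_0|+2/k$. Moreover, $R(\bar x_{i+\lfloor uk\rfloor})=X(i/k+u)+O(1/k)$, and $t\mapsto\chi(t)X(t+u)$ is Lipschitz. Thus

$$|P(p\circ X)-\chi(T)X(T+u)|\le C/k\tag{A9}$$

almost surely under both $Q$ and $Q'$.

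Markov's inequality bounds $|H'|$ and $|R'|$ by $Ck^2$, so $P$ is $Ck^4$-Lipschitz. Conditions 2 and 3 give $|p-p'|\le Cp'$. Lemma A4, with the parameters interchanged, and Hölder's inequality then give $E_{\theta'}\|p\circ X-p'\circ X\|\le C\delta^{1/6}$. By (A9) and Lemma A3, the numerators of $G(u)$ under $\theta$ and $\theta'$ differ by at most

$$C/k+Ck^4\delta^{1/6}+(Ck)^{8k}\delta.$$

Replacing $R$ by one gives the same bound for the denominators, both of which are at least $1/\kappa_1$. Take $\theta'=\hat\theta$ and $k=\lfloor\log n/(20\log\log n)\rfloor$, and apply Lemma A2. ∎

*Proof of the lower bound in Theorem 3.* Put $x_0=p(y_0)$. Choose $a>0$ so small that $v_0=x_0/a\ge u$ and $x_0+4au<p(1)$. Let $z$ be continuous on $\mathbb R$, zero to the left of $-v_0$, with slope $a$ on $[-v_0,0]$, slope $2a$ on $[0,2u]$, and constant afterwards. Then $z(0)=x_0$.

Choose two Lipschitz functions $e_1,e_2$. The first is supported in $[-u/4,u/4]$ and equals one near zero. The second is supported in $[u/2,3u/2]$ and equals $v-u$ for $v$ near $u$. For $\nu\in[-1,1]$ and $\sigma\in\{0,1\}$, set

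$$Y_{\nu,\sigma}(v)=p^{-1}\{z(v)+\epsilon\nu e_1(v)\}+\epsilon\sigma e_2(v).$$

For a small fixed $\epsilon>0$, these curves are nondecreasing and take values in $[0,1]$. Their slopes on $[-v_0,2u]$ are bounded above and away from zero. They cross $y_0$ at

$$v_\nu=-\epsilon(3\nu+|\nu|)/(4a).$$

The error of best uniform approximation of $|\nu|$ on $[-1,1]$ by polynomials of degree $k$ is at least $c/k$ (Bernstein, 1914). By (A1), there are $k$-matched laws with $\int|\nu|\,d(\mu_1-\mu_0)\ge c/k$. Draw $(\nu,\sigma)$ in the two ways described in Lemma A5.

Independently, let the onset time $T_0$ be uniform on $[-v_0-4,v_0+4]$. Put $S=T_0-v_\nu$ and $X(t)=Y_{\nu,\sigma}(t-S)$. Growth is then independent of onset, and Condition 3 holds for large $\kappa_1$, uniformly in $k$.

On $|S|\le v_0+3$, the conditional density of $S$ does not depend on $(\nu,\sigma)$. Given such an $S$, Lemma A5 applies with $t_0=S+u/4$. On each of the events $S>v_0+3$ and $S<-v_0-3$, the trajectory is a fixed constant during the study. The probabilities of these events depend only on the marginal law of $\nu$. The two hypotheses therefore agree on every schedule with at most $k$ screens.

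Finally,

$$G(u)=E\,p^{-1}\{z(u+v_\nu)\}+\epsilon E(\sigma v_\nu).$$

The first term is common to both hypotheses. The second differs by $\epsilon^2(8a)^{-1}\int|\nu|\,d(\mu_1-\mu_0)\ge c/k$. Take $k=k_n$ and use (A7). ∎

*Proof of Theorem 4.* With $I=[y_1,y_2)$ we have $M(y_1,y_2)=\int_I(1/p)\,d\alpha$. For two parameters,

$$M-M'=\int_I\frac{p'-p}{pp'}\,d\alpha+\int_I\frac1{p'}\,d(\alpha-\alpha').$$

On $I$, the functions $1/(pp')$ and $1/p'$ are monotone and bounded by $(\kappa/y_*)^2$ and $\kappa/y_*$, respectively. Lemma A4 therefore gives

$$|M-M'|\le16(\kappa/y_*)^2\delta^{1/2}+2(\kappa/y_*)\delta.$$

The first term is absent when $p=p'$. Both assertions follow from Lemma A2. ∎
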